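# Efficient Unbiased Estimation of the Causal Effect on the Variance in Gaussian Linear Structural Equation Models with a Known Causal Path Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Tezuka and Kuroki (2023) used back-door adjustment to obtain an unbiased estimator, with exact variance, of the variance that an outcome would have if one treatment were held constant. We strengthen their theorem. Consider a Gaussian linear structural equation model whose directed acyclic graph is known, whose $p$ variables are all observed, and whose untreated variables have at most $d$ parents each. For every specified linear control plan, joint and adaptive plans included, we construct an estimator that is unbiased for sample sizes $n\ge d+3$ and asymptotically attains the Cramér–Rao bound. Back-door adjustment can miss this bound by an arbitrarily large factor. For treatments held constant and $n\ge p+4$, a uniformly minimum variance unbiased estimator exists if and only if neither the outcome nor any of its ancestors has two nonadjacent parents, and it is then our estimator. For a single treatment that is held constant and is an ancestor of the outcome, confounding rules out every nonnegative unbiased estimator. Finally, we extend the back-door theorem itself to several treatments and to non-Gaussian, nonlinear models with finite eighth moments, provided that the treatment equation is Gaussian linear and the treatments act linearly and additively.

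**Keywords:** Causal effect, Control plan, Minimum variance unbiased estimator, Path diagram, Structural causal model.

**2020 MSC:** Primary 62D20, Secondary 62H22, 62F10

## 1. Introduction

### 1.1. Background

An intervention changes the spread of an outcome as well as its mean, and in process control the spread is often the main concern. The variance of the outcome under the intervention is called the causal effect on the variance.

For Gaussian linear structural equation models (SEMs), Kuroki and Miyakawa (2003) compared the asymptotic accuracy of its consistent estimators across covariate sets that satisfy the back-door criterion (Pearl, 2009). Tezuka and Kuroki (2023, Theorem 1) removed the bias of the back-door estimator and computed its exact variance, for one treatment held at a constant value. Kuroki and Tezuka (2024) obtained the front-door counterpart.

Another line of work uses the whole graph to gain accuracy. Henckel et al. (2022) identified the asymptotically best adjustment set for a total effect. Guo and Perković (2022) showed that recursive least squares is asymptotically best among regular estimators of total effects based on the sample covariance matrix. Gische and Voelkle (2022) studied asymptotically efficient plug-in estimation of interventional distributions, including their variances. These results do not provide an unbiased estimator of the causal effect on the variance.

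Tezuka and Kuroki (2023, Section 5) left open joint interventions, adaptive control, the negative values of their estimator, and non-Gaussian and nonparametric models. We prove four results on these questions. The first three assume a Gaussian linear SEM with a known graph and no hidden variables.

1. One explicit estimator is both exactly unbiased and asymptotically efficient, for every graph and every specified linear control plan (Theorem 1).
2. When the sample size exceeds the number of variables by at least four, a graphical condition is necessary and sufficient for a uniformly minimum variance unbiased estimator (UMVUE) to exist. When it holds, our estimator is the UMVUE (Theorem 2).
3. For one constant treatment that is an ancestor of the outcome, negative values are unavoidable for unbiased estimators exactly when there is confounding (Theorem 3).
4. The back-door estimator extends to joint and adaptive plans. Its unbiasedness and an exact variance formula require only a Gaussian linear treatment equation, an additive linear treatment effect, and moment and rank conditions. Hidden variables are allowed (Theorem 4).

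### 1.2. Motivating Example

Let
$$Z=\epsilon_z,\qquad X=Z+\epsilon_x,\qquad W=X+\epsilon_w,\qquad Y=Z+W+\epsilon_y, \tag{1}$$
with independent normal errors, where $\mathrm{var}(\epsilon_x)=\delta$ and the other errors have variance one. The analyst knows the graph but not the parameters. If $X$ is held constant, $Y$ has variance $3$.

The only back-door set is $\{Z\}$. By equation (23) of Tezuka and Kuroki (2023), their estimator has asymptotic variance $(18+8/\delta)/n$. The estimator of Theorem 1 is also exactly unbiased, and its asymptotic variance is $10/n$ for every $\delta$. The ratio is unbounded as $X$ and $Z$ approach collinearity.

## 2. Preliminaries

### 2.1. Graph Terminology

Let $G$ be a directed acyclic graph (DAG) on $V_1,\dots,V_p$, numbered so that parents precede children. We identify vertices with their indices. The parent set of $j$ is $P_j$, and $d_j=|P_j|$. A vertex is an *unshielded collider* if it has two nonadjacent parents. The subscripts $<j$ and $\le j$ select leading subvectors and leading square submatrices.

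### 2.2. Linear Structural Equation Model

**Definition 1 (Gaussian linear SEM).** The model with causal path diagram $G$ is
$$V_j=\alpha_j+\beta_j'V_{P_j}+\epsilon_j,\qquad \epsilon_j\sim N(0,\omega_j)\ \text{independently},\qquad j=1,\dots,p. \tag{2}$$
The $\alpha_j$ and $\beta_j$ range over all real values, and the $\omega_j$ over all positive values. □

We observe $n$ independent copies and put $m=n-1$. "Unbiased" always means integrable, with the correct mean, at every parameter value. A UMVUE is an unbiased estimator whose variance is finite and minimal at every parameter value.

Let $S$ be the matrix of centered sums of squares and products, with blocks $S_{xz}$, partial blocks $S_{xx.z}=S_{xx}-S_{xz}S_{zz}^{-1}S_{zx}$, and so on. Let $S_j$ and $\Sigma_j$ be the $P_j\times P_j$ blocks of $S$ and of $\Sigma=\mathrm{var}(V)$. Least squares regression of $V_j$ on its parents, with an intercept, gives the coefficient vector $\hat\beta_j$ and the residual mean square $\hat\omega_j$ on $\nu_j=m-d_j$ degrees of freedom.

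### 2.3. Control Plans and the Back-door Criterion

**Definition 2 (linear control plan).** Let $\boldsymbol X$ be a set of treatments and $Y\notin\boldsymbol X$ the outcome. A linear control plan replaces the equation of each $j\in\boldsymbol X$ by
$$V_j=x_j+g_j'V_{<j}+\zeta_j .$$
The $\zeta_j$ are centered and independent of each other and of the errors. The constants $x_j$, $g_j$ and $\omega_j^*=\mathrm{var}(\zeta_j)\ge0$ are specified by the analyst. The plan is *constant* if all these $g_j$ and $\omega_j^*$ vanish. □

Any numbering compatible with $G$ may be used. Thus a treatment may respond to covariates, or to the consequences of earlier treatments.

Put $d=\max_{j\notin\boldsymbol X}d_j$. For $j\in\boldsymbol X$, let $b_j=g_j$. For $j\notin\boldsymbol X$, let $b_j\in\mathbb R^{j-1}$ be $\beta_j$ padded with zeros, and let $\omega_j^*=\omega_j$. The covariance matrix $C$ of $V$ under the plan satisfies
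$$C_{<j,\,j}=C_{<j}\,b_j,\qquad C_{jj}=b_j'C_{<j}\,b_j+\omega_j^*. \tag{3}$$
The *causal effect on the variance* is $\theta=C_{yy}$.

Let $u_p$ be the coordinate vector of $Y$. For $j=p,\dots,1$, let $w_j$ be the last entry of $u_j\in\mathbb R^j$, and put $u_{j-1}=(u_j)_{<j}+w_jb_j$. Under the plan, $Y$ equals $u_j'V_{\le j}$, plus a constant, plus the errors of the vertices $l>j$ weighted by $w_l$. Hence $w_j$ is the total effect of $V_j$ on $Y$ under the plan, and
$$c_j=(C_{<j}\,u_{j-1})_{P_j}$$
is the covariance of $V_{P_j}$ with $Y$ under the plan. Note that $u_j$ and $w_j$ involve only the parameters of vertices after $j$.

A set $\boldsymbol Z$ satisfies the *back-door criterion* relative to $(X,Y)$ if it contains no descendant of $X$ and d-separates $X$ from $Y$ once the edges leaving $X$ are deleted (Pearl, 2009). For such a set and a constant plan, the estimator of Tezuka and Kuroki (2023, equations (17) and (38)) is
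$$\hat\theta_{\rm TK}=\hat\sigma^2\Big\{1-\frac{\mathrm{tr}(S_{zz.x}^{-1}S_{zz})}{m}\Big\}+\frac{\hat\gamma'S_{zz}\hat\gamma}{m}. \tag{4}$$
Here $\hat\gamma$ is the coefficient vector of $\boldsymbol Z$, and $\hat\sigma^2$ the residual mean square, in the regression of $Y$ on $X$ and $\boldsymbol Z$.

## 3. Results

We apply the trace correction of (4) at every untreated vertex, each time using the output of the previous steps. For $j=1,\dots,p$, define the symmetric matrix $\hat C$ by
$$\hat C_{<j,\,j}=\hat C_{<j}\,\hat b_j,\qquad \hat C_{jj}=\hat b_j'\hat C_{<j}\,\hat b_j+\hat\omega_j^*. \tag{5}$$
For $j\in\boldsymbol X$, take $\hat b_j=g_j$ and $\hat\omega_j^*=\omega_j^*$. For $j\notin\boldsymbol X$, take $\hat b_j$ to be $\hat\beta_j$ padded with zeros, and
$$\hat\omega_j^*=\hat\omega_j(1-\mathrm{tr}H_j),\qquad H_j=S_j^{-1}\hat C_{P_jP_j}. \tag{6}$$
Terms indexed by an empty parent set are zero. Put $\hat\theta=\hat C_{yy}$ and $\hat c_j=(\hat C_{<j}u_{j-1})_{P_j}$.

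**Theorem 1.** *Consider model (2), with all variables observed, and any linear control plan.*

*(a) If $n\ge d+3$, then $\hat C$ is unbiased for $C$, so $\hat\theta$ is unbiased for $\theta$. This remains true for independent centered non-Gaussian errors whose densities are bounded by multiples of normal densities.*

*(b) If $n\ge d+5$, then $\hat\theta$ has the finite variance*
$$\mathrm{var}(\hat\theta)=\sum_{j\notin\boldsymbol X}\Big\{4w_j^2\omega_j\,E\big(\hat c_j'S_j^{-1}\hat c_j\big)+2w_j^4\omega_j^2\,E\Big(\mathrm{tr}(H_j^2)+\frac{(1-\mathrm{tr}H_j)^2}{\nu_j}\Big)\Big\}. \tag{7}$$

*(c) Every unbiased estimator of $\theta$ has variance at least $\mathcal V/n$, where*
$$\mathcal V=\sum_{j\notin\boldsymbol X}\big(4w_j^2\omega_j\,c_j'\Sigma_j^{-1}c_j+2w_j^4\omega_j^2\big). \tag{8}$$
*For a fixed model and plan, $n\,\mathrm{var}(\hat\theta)\to\mathcal V$ as $n\to\infty$.* □

No adjustment set is required. By (c), $\hat\theta$ is asymptotically at least as accurate as every unbiased back-door or front-door estimator.

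We next ask when $\hat\theta$ is optimal at a fixed sample size. Let $\boldsymbol R$ be the set of $j\notin\boldsymbol X$ for which $w_j$ is not the zero polynomial in the path coefficients. Let $\boldsymbol A$ consist of $\boldsymbol R$ and all its ancestors in $G$. For a constant plan, $\boldsymbol A$ is simply $Y$ together with its ancestors.

**Theorem 2.** *Consider model (2), with all variables observed, and any linear control plan.*

*(a) Suppose that $\boldsymbol A$ contains no unshielded collider and $n\ge d+5$. Then $\hat\theta$ is the UMVUE of $\theta$. More precisely, every unbiased estimator $T$ satisfies*
$$\mathrm{var}(T)=\mathrm{var}(\hat\theta)+E(T-\hat\theta)^2 \tag{9}$$
*at every parameter value.*

*(b) Suppose that $\boldsymbol A$ contains an unshielded collider and $n\ge p+4$. Then $\theta$ has no UMVUE.* □

In case (a), $\hat\theta$ has strictly smaller variance than (4), for every back-door set and every parameter value, unless the two estimators coincide almost surely.

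Part (b) does not follow from incompleteness of the sufficient statistic alone, because incomplete families can have nonconstant UMVUEs. Its proof constructs unbiased estimators of zero from differential operators. This device is due to Wijsman (1958). Kagan and Palamodov (1967) and Unni (1978) developed the theory of UMVUEs in exponential families with polynomial constraints.

Both $\hat\theta$ and (4) can be negative. The following theorem shows that no other unbiased construction avoids this. A related phenomenon is known for quadratic estimators of variance components (LaMotte, 1973).

**Theorem 3.** *In model (2), let a single treatment $X$, which is an ancestor of $Y$, be held constant, and let $n\ge3$. A nonnegative unbiased estimator of $\theta$ exists if and only if the empty set satisfies the back-door criterion relative to $(X,Y)$.* □

Finally, suppose that only $Y$, $k$ treatments $\boldsymbol X$ and $q$ covariates $\boldsymbol Z$ are observed. We replace (2) by the following assumption.

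**Condition B.** The variables satisfy
$$Y=\tau'\boldsymbol X+U,\qquad \boldsymbol X=\pi+\Pi'\boldsymbol Z+\boldsymbol\epsilon_x,$$
where $\boldsymbol\epsilon_x\sim N_k(0,\Psi)$ is independent of $(U,\boldsymbol Z)$ and $\Psi$ is positive definite. Interventions on $\boldsymbol X$ leave the first equation and $(U,\boldsymbol Z)$ unchanged. The vector $(U,\boldsymbol Z)$ has finite eighth moments, and $S_{zz}$ is almost surely nonsingular. □

The law of $(U,\boldsymbol Z)$ is otherwise arbitrary. In particular, $U$ may depend nonlinearly and heteroscedastically on $\boldsymbol Z$ and on hidden variables. Placing the model on the treatment instead of the outcome follows Robins et al. (1992).

The hypotheses of Tezuka and Kuroki imply Condition B. Under them, the total effect $\tau$ is the coefficient of $X$ in the regression of $Y$ on $(X,\boldsymbol Z)$, so $U=Y-\tau X$ is an affine function of $\boldsymbol Z$ plus a residual independent of $(X,\boldsymbol Z)$.

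For a constant plan, $\theta=\mathrm{var}(U)$. An adaptive plan $\boldsymbol X=x+F\boldsymbol Z$ with known $F$ reduces to this case: replace $\boldsymbol X$ by $\boldsymbol X-F\boldsymbol Z$ and $U$ by $U+\tau'F\boldsymbol Z$. This substitution preserves Condition B, and we assume that it has been made.

Put $r=m-q$ and $\nu=r-k$. Let $\hat\tau$ and $\hat\sigma^2$ be the coefficient vector of $\boldsymbol X$ and the residual mean square in the regression of $Y$ on $(\boldsymbol X,\boldsymbol Z)$. Define
$$\hat\theta_B=\frac1m\Big[s_{yy}-2\hat\tau'S_{xy}+\hat\tau'S_{xx}\hat\tau+\hat\sigma^2\{2k-\mathrm{tr}(S_{xx.z}^{-1}S_{xx})\}\Big]. \tag{10}$$
For $k=1$ this is (4). Let $\xi=\Psi^{-1/2}\Pi'\boldsymbol Z$, and define the affine function
$$J(t_1,t_2,t_3)=\frac r\nu\Big(k-\frac{2a_1}{\nu-1}\Big)+\frac{2(\nu-1)a_2+(\nu^2-\nu+2)a_3}{\nu^2(\nu-1)(\nu-3)},$$
where
$$a_1=t_1+qk,\qquad a_2=t_2+(qk+2)(2t_1+qk),\qquad a_3=t_3+(q+k+1)(2t_1+qk).$$

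**Theorem 4.** *Assume Condition B.*

*(a) If $n\ge q+k+3$, the conditional expectation of $\hat\theta_B$ given the sample of $(U,\boldsymbol Z)$ is $s_{uu}/m$. Hence $\hat\theta_B$ is unbiased for $\theta$.*

*(b) If $n\ge q+k+5$ and $\kappa_0$ is the fourth cumulant of $U$, then*
$$\begin{aligned}\mathrm{var}(\hat\theta_B)={}&\frac{2\theta^2}{m}+\frac{\kappa_0}{n}+\frac{4E\big[s_{uu.z}\{\|S_{\xi u}\|^2+k(s_{uu}-s_{uu.z})\}\big]}{m^2r(\nu-1)}\\&+\frac{2E\big[s_{uu.z}^2\,J\big(\mathrm{tr}S_{\xi\xi},(\mathrm{tr}S_{\xi\xi})^2,\mathrm{tr}(S_{\xi\xi}^2)\big)\big]}{m^2r(r+2)}.\end{aligned} \tag{11}$$

*(c) Suppose in addition that $U$ is an affine function of $\boldsymbol Z$ plus an independent $N(0,\sigma^2)$ error, where $\boldsymbol Z$ need not be Gaussian. Put $\Gamma=\mathrm{var}(\xi)$, $\kappa_1=\sum_i\mathrm{cum}(U,U,\xi_i,\xi_i)$ and $\kappa_2=\sum_{i,l}\mathrm{cum}(\xi_i,\xi_i,\xi_l,\xi_l)$. Then*
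$$\begin{aligned}\mathrm{var}(\hat\theta_B)={}&\frac{2\theta^2}{m}+\frac{\kappa_0}{n}+\frac{2\sigma^4}{m^2}J(\bar t_1,\bar t_2,\bar t_3)\\&+\frac{4\sigma^2}{m^2(\nu-1)}\Big\{mn\|\mathrm{cov}(\xi,U)\|^2+m\theta(\mathrm{tr}\Gamma+k)-kr\sigma^2+\frac{m^2\kappa_1}{n}\Big\},\end{aligned} \tag{12}$$
*where*
$$\bar t_1=m\,\mathrm{tr}\Gamma,\qquad \bar t_2=m^2(\mathrm{tr}\Gamma)^2+2m\,\mathrm{tr}(\Gamma^2)+\frac{m^2\kappa_2}{n},\qquad \bar t_3=mn\,\mathrm{tr}(\Gamma^2)+m(\mathrm{tr}\Gamma)^2+\frac{m^2\kappa_2}{n}.$$
□

The statistic $s_{uu}/m$ is the sample variance that would have been recorded had the plan been applied to the same $n$ units. The last two terms of (11) are therefore the exact cost, for this estimator, of working with observational data.

For $k=1$ and Gaussian $\boldsymbol Z$, equation (12) reduces to the variance formula of Tezuka and Kuroki, apart from one correction. In their notation, the factor $(B_{yz.xz}B'_{xz.z})^2$ in equations (21) and (58) of their manuscript should be $B_{yz.xz}\Sigma_{zz}B'_{yz.xz}$.

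The proofs are given in the Appendix.

## 4. Numerical Examples

The numbers in this section are evaluations of the formulas above; no simulation is involved.

First, let the data follow (1), and let the analyst assume one of three nested graphs, each of which is correct. In all three, (4) has asymptotic variance $(18+8/\delta)/n$. Table 1 gives the corresponding constant $\mathcal V$ for $\hat\theta$.

**Table 1.** Accuracy of $\hat\theta$ under (1).

| Assumed graph | $\mathcal V$ | $\mathcal V$ at $\delta=0.1$ | UMVUE for $n\ge8$ |
|---|---|---|---|
| Graph of (1) | $10$ | 10 | none |
| With $Z\to W$ added | $14+4/\delta$ | 54 | $\hat\theta$ |
| With $Z\to W$ and $X\to Y$ added | $18+8/\delta$ | 98 | $\hat\theta$ |

Here $w_j=\omega_j=1$ for $Z$, $W$ and $Y$. The values of $c_j'\Sigma_j^{-1}c_j$ at $(W,Y)$ in the three rows are $(0,1)$, $(1+1/\delta,1)$ and $(1+1/\delta,2+1/\delta)$. In this example, back-door adjustment is efficient only for the complete graph.

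Second, take Case 4 of Tezuka and Kuroki (2023), with covariate $Z_1$ and $n=10$. Then $\theta=1$, $\sigma^2=0.51$, $\Gamma=0.2401/0.7599$ and $\mathrm{cov}(\xi,U)^2=0.49\,\Gamma$. Equation (12) gives $0.2222+0.0071+0.0911\approx0.320$. The uncorrected formula gives their tabulated value $0.316$.

## 5. Conclusion

In a fully observed Gaussian linear SEM with a known graph, the causal effect on the variance of any specified linear plan can be estimated without bias and without asymptotic loss of efficiency. For $n\ge p+4$, unshielded colliders decide whether a best unbiased estimator exists. For back-door adjustment with additive linear effects, Gaussianity and linearity of the treatment equation are enough for unbiasedness, under moment and rank conditions.

Some questions remain. We have not evaluated the expectations in (7) and (11) in closed form in general. Theorem 2(b) does not cover $d+5\le n<p+4$. Exact variances for non-Gaussian treatment errors, and models with nonlinear treatment effects, are not treated here.

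## Appendix

We write $D_{<j}$ and $D_{\le j}$ for the data on the first $j-1$ and the first $j$ variables. Symbols introduced within a proof are local to it.

### A. Proof of Theorem 1

#### Step 1: Existence of moments

Let $\mathsf v_j$ be the centered data column of $V_j$. For $j\notin\boldsymbol X$ and $i\in P_j$, let $\rho_{ji}$ be the distance from $\mathsf v_i$ to the span of $\{\mathsf v_l:l\in P_j\setminus\{i\}\}$. Then $(S_j^{-1})_{ii}=\rho_{ji}^{-2}$, and
$$|\hat\beta_{ji}|\le\frac{\|\mathsf v_j\|}{\rho_{ji}},\qquad |(S_j^{-1})_{il}|\le\frac1{\rho_{ji}\rho_{jl}},\qquad \hat\omega_j\le\|\mathsf v_j\|^2 .$$
Define
$$L_j=\|\mathsf v_j\|\Big(1+2\sum_{i\in P_j}\frac{L_i}{\rho_{ji}}\Big)\quad(j\notin\boldsymbol X),\qquad L_j=\sqrt{\omega_j^*}+\sum_{i<j}|g_{ji}|L_i\quad(j\in\boldsymbol X).$$
Induction in (5) gives $|\hat C_{ij}|\le L_iL_j$.

On expansion, $L_j$ is a finite sum of terms. Each is a polynomially bounded function of the data times a product, possibly empty, of the form
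$$\prod_{l=1}^{t}\rho_{j_li_l}^{-1},\qquad i_1<j_1\le i_2<j_2\le\dots\le i_t<j_t .$$
The density of the data, multiplied by any polynomially bounded function, is bounded by a constant times the density of an array of independent $N(0,\lambda)$ variables, for some $\lambda$. It therefore suffices to bound moments of the product under this reference law.

Under that law, $\rho_{j_ti_t}^2/\lambda$ is $\chi^2_{n-d_{j_t}}$ conditionally on all columns other than $i_t$. The earlier factors involve only columns with index below $j_{t-1}\le i_t$, so they do not involve column $i_t$. Integrating out the factors from last to first shows that the product has a finite $s$-th moment whenever $0<s<n-d$.

Taking $s=2$ and $s=4$, we find that $\hat C$ is integrable for $n\ge d+3$ and square integrable for $n\ge d+5$. The argument uses only a Gaussian upper bound on the density.

#### Step 2: Unbiasedness

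Let $j\notin\boldsymbol X$. Given $D_{<j}$, the vector $\hat\beta_j$ has mean $\beta_j$ and covariance $\omega_jS_j^{-1}$, and $\hat\omega_j$ has mean $\omega_j$. None of this requires normality. Since $\hat C_{<j}$ is a function of $D_{<j}$,
$$E(\hat C_{<j,\,j}\mid D_{<j})=\hat C_{<j}b_j,$$
$$E(\hat C_{jj}\mid D_{<j})=b_j'\hat C_{<j}b_j+\omega_j\mathrm{tr}H_j+\omega_j(1-\mathrm{tr}H_j)=b_j'\hat C_{<j}b_j+\omega_j^* .$$
For $j\in\boldsymbol X$, the resulting identities hold by definition. Hence $E\hat C$ satisfies (3), which proves (a).

#### Step 3: Exact variance

Put
$$M_j=u_j'\hat C_{\le j}u_j+\sum_{l>j}w_l^2\omega_l^*, \tag{13}$$
so that $M_0=\theta$ and $M_p=\hat\theta$. By (5),
$$u_j'\hat C_{\le j}u_j=\{u_{j-1}+w_j(\hat b_j-b_j)\}'\hat C_{<j}\{u_{j-1}+w_j(\hat b_j-b_j)\}+w_j^2\hat\omega_j^* .$$
Thus $M_j=M_{j-1}$ for $j\in\boldsymbol X$. For $j\notin\boldsymbol X$, writing $\Delta=\hat\beta_j-\beta_j$,
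$$M_j-M_{j-1}=2w_j\Delta'\hat c_j+w_j^2(\Delta'\hat C_{P_jP_j}\Delta-\omega_j\mathrm{tr}H_j)+w_j^2(\hat\omega_j-\omega_j)(1-\mathrm{tr}H_j).$$

Given $D_{<j}$, the variables $\Delta\sim N(0,\omega_jS_j^{-1})$ and $\nu_j\hat\omega_j/\omega_j\sim\chi^2_{\nu_j}$ are independent. The three terms are therefore conditionally centered and uncorrelated, with conditional variances
$$4w_j^2\omega_j\hat c_j'S_j^{-1}\hat c_j,\qquad 2w_j^4\omega_j^2\mathrm{tr}(H_j^2),\qquad 2w_j^4\omega_j^2(1-\mathrm{tr}H_j)^2/\nu_j .$$
By Step 1, $(M_j)$ is a square integrable martingale. Summing the variances of its increments gives (7).

#### Step 4: Efficiency

Increasing $\beta_j$ by a vector $h$ adds $w_jh'V_{P_j}$ to $Y$ under the plan. Hence, for $j\notin\boldsymbol X$,
$$\partial\theta/\partial\beta_j=2w_jc_j,\qquad \partial\theta/\partial\omega_j=w_j^2, \tag{14}$$
and $\theta$ depends on no other parameter.

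Parametrize (2) by $E(V)$, the $\beta_j$ and the $\omega_j$. The Fisher information is then block diagonal, with block $n\Sigma_j/\omega_j$ for $\beta_j$ and $n/(2\omega_j^2)$ for $\omega_j$. Gaussian likelihood ratios are differentiable in $L^2$, so the Cramér–Rao inequality applies to every unbiased estimator with finite variance. It gives the bound $\mathcal V/n$.

The entries of $\hat C$ are fixed polynomials in the entries of $S/m$ and $mS_j^{-1}$ and in the numbers $1/m$ and $m/\nu_j$. For each $s$, these arguments are bounded in $L^s$ for large $n$; for $mS_j^{-1}$ this holds because its diagonal entries are scaled inverse chi-squared variables. Also $mS_j^{-1}\to\Sigma_j^{-1}$ and $\hat C\to C$ in probability. Uniform integrability yields
$$nE(\hat c_j'S_j^{-1}\hat c_j)\to c_j'\Sigma_j^{-1}c_j,\qquad nE\,\mathrm{tr}(H_j^2)\to0,\qquad \frac n{\nu_j}E(1-\mathrm{tr}H_j)^2\to1 .$$
Substitution in (7) proves (c). □

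### B. Proof of Theorem 2

We use two standard facts.

* **(F1)** A statistic with finite variance is the UMVUE of its mean if and only if, at every parameter value, it is uncorrelated with every unbiased estimator of zero that has finite variance (Lehmann and Casella, 1998, Chapter 2, Theorem 1.7).
* **(F2)** For a DAG without unshielded colliders, model (2) consists of all nonsingular normal laws whose inverse covariance matrix vanishes at nonadjacent pairs (Wermuth, 1980; Lauritzen, 1996).

#### Step 1: Proof of (a)

By (3), each entry of $C$ is a linear combination of monomials having, for each $j\notin\boldsymbol X$, exactly one factor from the list
$$1,\qquad\beta_{ji},\qquad\beta_{ji}\beta_{jl},\qquad\omega_j .$$
By induction in (5), $\hat C$ is obtained by replacing these factors with
$$1,\qquad\hat\beta_{ji},\qquad\hat\beta_{ji}\hat\beta_{jl}-\hat\omega_j(S_j^{-1})_{il},\qquad\hat\omega_j .$$
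By (14), $\theta$ involves only parameters of vertices in $\boldsymbol R$. So $\hat\theta$ depends only on the blocks of $S$ indexed by $P_j\cup\{j\}$, $j\in\boldsymbol R$. By hypothesis, each of these index sets consists of pairwise adjacent vertices of $\boldsymbol A$.

The variables in $\boldsymbol A$ follow model (2) for the induced subgraph. By (F2), this model is an exponential family with an open natural parameter set. It thus has a complete sufficient statistic $N$, consisting of the sample means and the $s_{il}$ with $i,l\in\boldsymbol A$ equal or adjacent. We have just shown that $\hat\theta$ is a function of $N$.

Let $T$ be unbiased, and fix a parameter value $\eta_0$. The conditional law of all the data given $N$ depends only on parameters of vertices outside $\boldsymbol A$. Holding these at their values in $\eta_0$ and varying the others shows that $E_{\eta_0}(T\mid N)$ is unbiased for $\theta$ in the model on $\boldsymbol A$. By completeness it equals $\hat\theta$. This gives (9) at $\eta_0$.

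#### Step 2: Identification of a hypothetical UMVUE

Now let $n\ge p+4$, so that $n\ge d+5$ and $m>p$. Suppose that $T$ is a UMVUE of $\theta$.

Fix the parameters of the vertices after $j$. Then $T_j=E(T\mid D_{\le j})$ is a statistic in the model on the first $j$ variables. For each square integrable unbiased estimator of zero $h(D_{\le j})$, we have $E(T_jh)=E(Th)=0$. By (F1), $T_j$ is a UMVUE in that model. By the Rao–Blackwell theorem, it is almost surely a function of the sufficient statistic $(D_{<j},N_j)$, where $N_j$ consists of the sample sums of $V_j$, $V_jV_{P_j}$ and $V_j^2$. The statistic $M_j$ in (13) is also such a function.

We claim that $T_j=M_j$ almost surely, for every choice of the later parameters. For $j=0$, both equal $\theta$. If the claim holds for $j-1$, then
$$E(T_j-M_j\mid D_{<j})=T_{j-1}-M_{j-1}=0$$
almost surely, for each value of $(\alpha_j,\beta_j,\omega_j)$.

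By Fubini's theorem, for almost every $D_{<j}$ this identity holds for almost every $(\alpha_j,\beta_j,\omega_j)$. Given $D_{<j}$, the statistic $N_j$ is the natural statistic of an exponential family with a convex open parameter set. Continuity and uniqueness of Laplace transforms now give $T_j=M_j$.

Consequently, each $M_j$ is a UMVUE in the model on the first $j$ variables.

#### Step 3: A differential constraint

Let $a\to c\leftarrow b$, with $a<b$ nonadjacent and $c\in\boldsymbol A$. Choose $j\in\boldsymbol R$ that equals $c$ or is a descendant of $c$. Fix the later parameters so that $w_j\ne0$.

From now on we work with the first $j$ variables. Their matrix $S$ has density proportional to
$$(\det S)^{(m-j-1)/2}\exp\{-\mathrm{tr}(KS)/2\},\qquad K=\Sigma^{-1},$$
and $M_j$ is a smooth function of $S$ on the positive definite cone.

Put $Q=P_b$. Every distribution in the model has $\sigma_{ab.Q}=0$. For positive definite $K$, this equation is equivalent to the vanishing of the homogeneous polynomial
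$$\Phi(K)=\det\big[(\mathrm{adj}\,K)_{\{a\}\cup Q,\ \{b\}\cup Q}\big].$$

Let $\partial$ be the symmetric matrix of operators with $\partial_{ii}=\partial/\partial s_{ii}$ and $\partial_{il}=\frac12\partial/\partial s_{il}$ for $i\neq l$. For a smooth function $\varphi$ with compact support in the cone, put
$$h=(\det S)^{-(m-j-1)/2}\,\Phi(\partial)\varphi .$$
Integration by parts shows that $Eh$ is a multiple of $\Phi(K)$. So $h$ is a bounded unbiased estimator of zero.

Each $M_j^lh$ is bounded. By (F1) and induction on $l$, each has mean zero throughout the model. Summing the exponential series gives $E(e^{\lambda M_j}h)=0$ for all real $\lambda$. Since $\varphi$ is arbitrary, another integration by parts gives
$$\Phi(\partial)\exp\{\lambda M_j-\mathrm{tr}(KS)/2\}=0 .$$

The model is closed under positive scaling of $K$. Therefore, with $f(S)=\mathrm{tr}(KS)+tM_j(S)$, we have $e^{zf}\Phi(\partial)e^{-zf}=0$ for all $z>0$ and all real $t$. At a fixed $S$, this expression is a polynomial in $z$ whose coefficient of $z^{\deg\Phi}$ is $\pm\Phi(\partial f)$. Hence the matrix $B=\partial M_j(S)$ satisfies
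$$\Phi(K+tB)=0\quad\text{for all real }t\text{ and all }K\text{ in the model}. \tag{15}$$

Choose $K$ as follows. All error variances are one. The only nonzero coefficients lie on $a\to c$, on $b\to c$, and on one directed path from $c$ to $j$. Those on edges entering $j$ equal a number $\lambda$, and the others equal one.

Then $\Sigma_{aQ}=\Sigma_{bQ}=0$. So the derivative at $t=0$ of $\sigma_{ab.Q}$, computed from $(K+tB)^{-1}$, is $-(\Sigma B\Sigma)_{ab}$. By (15), it vanishes. Moreover, $\sigma_{aj}=\sigma_{bj}=\lambda$, and the other entries in rows $a$ and $b$ of $\Sigma$ do not involve $\lambda$. The coefficient of $\lambda^2$ in $(\Sigma B\Sigma)_{ab}$ is thus $B_{jj}$, so $B_{jj}=0$.

On the other hand, $s_{jj}$ enters $M_j$ only through $\hat\omega_j$, so $B_{jj}=w_j^2(1-\mathrm{tr}H_j)/\nu_j$. We conclude that
$$\mathrm{tr}H_j=1\quad\text{for every positive definite }S. \tag{16}$$

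#### Step 4: Contradiction

Take $S$ diagonal, with $s_{ii}=1$ for $i\notin\boldsymbol X$ and $s_{ii}=\lambda$ for $i\in\boldsymbol X$, and let $\lambda\to\infty$. All fitted coefficients vanish, and the entries of $\hat C$ are polynomials in $1/\lambda$. The limits $e_i=\lim\hat C_{ii}/s_{ii}$ satisfy
$$e_i=0\quad(i\in\boldsymbol X),\qquad e_i=\frac{1-\sum_{l\in P_i}e_l}{m-d_i}\quad(i\notin\boldsymbol X).$$

Put $z_i=(1-e_1-\dots-e_i)/(m-i)$, with $z_0=1/m$. We show by induction that $z_i>0$ and $0\le e_l\le z_i$ for all $l\le i$. If this holds for $i-1$, then
$$1-\sum_{l\in P_i}e_l=(m-i+1)z_{i-1}+\sum_{l<i,\ l\notin P_i}e_l\ \in\ \big(0,\ (m-d_i)z_{i-1}\big]. \tag{17}$$
Thus $0\le e_i\le z_{i-1}$. It follows that $z_i=\{(m-i+1)z_{i-1}-e_i\}/(m-i)\ge z_{i-1}$, which completes the induction.

By (17) with $i=j$, we have $\lim\mathrm{tr}H_j=\sum_{l\in P_j}e_l<1$. This contradicts (16) and proves (b). □

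### C. Proof of Theorem 3

If the empty set satisfies the back-door criterion, then $\theta=\sigma_{yy.x}$, and $s_{yy.x}/(n-2)$ is nonnegative and unbiased.

Otherwise, there is a collider-free path $X\leftarrow\cdots\leftarrow Z\to\cdots\to Y$. Here $Z\ne Y$, because $X$ is an ancestor of $Y$. Hence there are two directed paths from $Z$ to $Y$: a path $\pi_0$ through $X$, and a path $\pi_1$ avoiding $X$. Let $\boldsymbol W$ be the union of their vertex sets.

For $i=0,1$, form a spanning tree $\mathcal T_i$ of $\boldsymbol W$ rooted at $Z$. Each vertex of $\pi_i$ other than $Z$ is joined to its predecessor on $\pi_i$. Each remaining vertex is joined to its predecessor on the other path. Let $Q_i(v)$ be the sum of $(v_a-v_b)^2$ over the edges of $\mathcal T_i$. Both quadratic forms vanish exactly on the constant vectors, so $Q_0\le LQ_1$ for some $L\ge1$.

Define two members of model (2), with densities $f_0$ and $f_1$. In the $i$-th, the edges of $\mathcal T_i$ have coefficient one, and all other coefficients and all intercepts are zero. The vertices of $\boldsymbol W\setminus\{Z\}$ have error variance $L\varepsilon$ under $f_0$ and $\varepsilon$ under $f_1$. All other error variances are one. Then
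$$\frac{f_1}{f_0}=L^{(|\boldsymbol W|-1)/2}\exp\Big(\frac{Q_0}{2L\varepsilon}-\frac{Q_1}{2\varepsilon}\Big)\le L^{p/2}.$$

Now hold $X$ constant. Under $f_1$, the outcome is $Z$ plus independent errors, so $\theta\ge1$. Under $f_0$, it is a constant plus at most $p$ errors of variance $L\varepsilon$, so $\theta\le pL\varepsilon$. A nonnegative unbiased $T$ would therefore satisfy
$$1\le E_1T\le L^{np/2}E_0T\le L^{np/2}pL\varepsilon$$
for every $\varepsilon>0$, which is impossible. □

### D. Proof of Theorem 4

#### Step 1: Relation to (4)

The equality of (10) and (4) for $k=1$ follows from the identities
$$s_{yy}-2\hat\tau'S_{xy}+\hat\tau'S_{xx}\hat\tau=\nu\hat\sigma^2+\hat\gamma'S_{zz}\hat\gamma,\qquad \mathrm{tr}(S_{zz.x}^{-1}S_{zz})-q=\mathrm{tr}(S_{xx.z}^{-1}S_{xx})-k .$$
The statistic (10) is invariant under nonsingular linear transformations of $\boldsymbol X$, so we may take $\Psi=I$.

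#### Step 2: A conditional representation

Condition on the sample of $(U,\boldsymbol Z)$. Let $\mathsf u$ and $\mathsf X$ be the centered data on $U$ and $\boldsymbol X$. Within the $m$-dimensional space of centered vectors, let $\mathsf P$ project onto the span of the covariate columns, and let $\mathsf P^\perp$ project onto its $r$-dimensional complement. Put
$$\rho^2=\|\mathsf P^\perp\mathsf u\|^2=s_{uu.z},\qquad \Omega=S_{xx.z},\qquad B=\mathsf X'\mathsf P\mathsf X,\qquad A=\Omega^{-1/2}B\Omega^{-1/2}-I_k .$$

In orthonormal coordinates, $\mathsf P^\perp\mathsf X$ is an $r\times k$ standard normal matrix independent of $\mathsf P\mathsf X$. Its polar decomposition is $O\Omega^{1/2}$, where $O$ is a uniformly distributed orthonormal frame independent of the Wishart matrix $\Omega\sim W_k(r,I)$.

Thus $O'\mathsf P^\perp\mathsf u=\rho z$, where $z$ is distributed as the first $k$ coordinates of a uniform unit vector $\tilde z\in\mathbb R^r$. The variables $z$, $\Omega$ and $\mathsf P\mathsf X$ are independent, and
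$$\hat\tau-\tau=\rho\,\Omega^{-1/2}z,\qquad \nu\hat\sigma^2=\rho^2(1-\|z\|^2).$$
Since $S_{xx}=\Omega+B$, equation (10) reads $m\hat\theta_B=\|\mathsf u-\mathsf X(\hat\tau-\tau)\|^2-\hat\sigma^2\,\mathrm{tr}A$. Expanding the square gives
$$m\hat\theta_B-s_{uu}=-2\rho\,z'\Omega^{-1/2}\mathsf X'\mathsf P\mathsf u+\rho^2\,\tilde z'\tilde A\tilde z,\qquad \tilde A=\mathrm{diag}\Big(A,\,-\frac{\mathrm{tr}A}{\nu}I_\nu\Big). \tag{18}$$

We use the inverse Wishart moments (von Rosen, 1988)
$$E\,\Omega^{-1}=\frac{I}{\nu-1},\qquad E(\Omega^{ab}\Omega^{cd})=\frac{(\nu-2)\delta_{ab}\delta_{cd}+\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}}{\nu(\nu-1)(\nu-3)}, \tag{19}$$
where $\Omega^{ab}$ denotes an entry of $\Omega^{-1}$. They hold for $\nu\ge2$ and $\nu\ge4$, respectively. Together with the moment assumption in Condition B, they show that (18) is unconditionally integrable for $\nu\ge2$ and square integrable for $\nu\ge4$.

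The first term on the right of (18) is odd in $\tilde z$. The second has mean zero over $\tilde z$, because $\mathrm{tr}\tilde A=0$. This proves (a).

#### Step 3: Derivation of (11)

The two terms of (18) are conditionally uncorrelated, since one is odd and the other even in $\tilde z$.

Conditionally, $\mathsf X'\mathsf P\mathsf u$ is normal with mean $S_{\xi u}$ and covariance $(s_{uu}-s_{uu.z})I_k$. Also $E(zz')=I_k/r$. So the first term has conditional variance
$$\frac{4\rho^2}{r(\nu-1)}\{\|S_{\xi u}\|^2+k(s_{uu}-s_{uu.z})\}.$$

For a fixed symmetric $\tilde A$ with trace zero, $E(\tilde z'\tilde A\tilde z)^2=2\,\mathrm{tr}(\tilde A^2)/\{r(r+2)\}$. Here
$$\mathrm{tr}(\tilde A^2)=\frac r\nu\{k-2\,\mathrm{tr}(\Omega^{-1}B)\}+\mathrm{tr}\{(\Omega^{-1}B)^2\}+\frac{\{\mathrm{tr}(\Omega^{-1}B)\}^2}{\nu}.$$
By (19), its mean over $\Omega$ is
$$\frac r\nu\Big(k-\frac{2\,\mathrm{tr}B}{\nu-1}\Big)+\frac{2(\nu-1)(\mathrm{tr}B)^2+(\nu^2-\nu+2)\mathrm{tr}(B^2)}{\nu^2(\nu-1)(\nu-3)}.$$

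Write $B=(\mu+N)'(\mu+N)$, where $N$ is a $q\times k$ standard normal matrix and $\mu'\mu=S_{\xi\xi}$. Expansion in normal moments shows that $\mathrm{tr}B$, $(\mathrm{tr}B)^2$ and $\mathrm{tr}(B^2)$ have conditional means $a_1$, $a_2$ and $a_3$, evaluated at
$$(t_1,t_2,t_3)=\big(\mathrm{tr}S_{\xi\xi},\ (\mathrm{tr}S_{\xi\xi})^2,\ \mathrm{tr}(S_{\xi\xi}^2)\big).$$
The second term of (18) therefore has conditional variance $2\rho^4J(t_1,t_2,t_3)/\{r(r+2)\}$.

For any distribution with finite fourth moments, centered sums of products satisfy
$$E(s_{ab}s_{cd})=m^2\sigma_{ab}\sigma_{cd}+m(\sigma_{ac}\sigma_{bd}+\sigma_{ad}\sigma_{bc})+\frac{m^2}{n}\kappa_{abcd}, \tag{20}$$
where $\kappa_{abcd}$ is the joint cumulant (McCullagh, 1987, Chapter 4). In particular, $\mathrm{var}(s_{uu}/m)=2\theta^2/m+\kappa_0/n$. The law of total variance gives (11).

#### Step 4: Derivation of (12)

Under the assumption in (c), $s_{uu.z}/\sigma^2\sim\chi_r^2$ is independent of the covariate data and of $\mathsf P\mathsf u$. These determine $S_{\xi\xi}$, $S_{\xi u}$ and $s_{uu}-s_{uu.z}$. The expectations in (11) therefore factor, with
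$$Es_{uu.z}=r\sigma^2,\qquad Es_{uu.z}^2=r(r+2)\sigma^4,\qquad E(s_{uu}-s_{uu.z})=m\theta-r\sigma^2 .$$
Equation (20) gives $Et_i=\bar t_i$ for $i=1,2,3$, and
$$E\|S_{\xi u}\|^2=mn\|\mathrm{cov}(\xi,U)\|^2+m\theta\,\mathrm{tr}\Gamma+m^2\kappa_1/n .$$
Since $J$ is affine, (12) follows. □
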